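# Tight Limits on Exploiting Submodular Value Functions for Active Perception

Claude

*Autonomous unpublished manuscript*

## Abstract

In *dynamic sensor selection*, an agent activates $K$ of $N$ sensors at each step to stay informed about a hidden state. Satsangi, Whiteson, Oliehoek and Spaan speed up planning by performing each Bellman backup greedily. They prove that, if the action-value functions are non-negative, monotone and submodular, this retains a fraction $(1-1/e)^{2t}$ of the optimal $t$-step value. For the entropy reward, they propose conditional independence of the observations as a sufficient condition for submodularity.

In this article, we determine how far these results can be improved. Under their submodularity hypothesis, the worst-case ratio is exactly $(1-(1-1/K)^K)^t$, even with the entropy reward and conditionally independent observations. On such instances, for every fixed $t$ and with $K$ part of the input, no polynomial-time planner guarantees $(1-1/e)^t+\epsilon$ unless P = NP. We also show that conditional independence does not imply submodularity, contrary to one of their theorems. With only the entropy reward and conditional independence, rotating through the sensors from a random start earns a fraction $K/N$ of the optimum in expectation. For every fixed $t\ge2$ and fixed ratio $K/N<1$, guaranteeing $K/N+\epsilon$ is NP-hard.

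## 1 Introduction

A camera network usually produces more data than can be transmitted or analyzed, so its controller must keep deciding which $K$ of its $N$ sensors to consult. What it learns now affects where it should look next, which makes the task a *partially observable Markov decision process* (POMDP). An exact backup in this POMDP compares $\binom NK$ sensor sets.

Satsangi et al. (2018) avoid this enumeration by building each set greedily. When the action-value functions are non-negative, monotone and submodular, they bound the ratio between the greedy and optimal $t$-step values from below by $(1-1/e)^{2t}$. At $t=10$ this is about $10^{-4}$, while their experiments show almost no loss. One might therefore expect that a better analysis, or a better planner, would remove the dependence on the horizon.

In this article, we show that neither can. First, we identify what greedy maximization costs. Let
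$$c_K=1-(1-1/K)^K .$$
Given submodularity, greedy planning does at least as well as optimal planning in a network that suffers a *blackout* with probability $1-c_K$ at every step. This gives the ratio $c_K^t$.

Second, we prove that $c_K^t$ is exact. For a reward that pays only for a final prediction, a short example suffices. The entropy reward with conditionally independent observations is harder, because information is then rewarded whenever it is acquired. In fact, we show that greedy planning with a submodular value function then earns a fraction $c_K$ of the value of every open-loop schedule, at every horizon. We nevertheless construct instances whose ratio to the closed-loop optimum approaches $c_K^t$. Their action-value functions are submodular for *every* policy and *every* belief. The same construction shows that, for fixed $t$ and unbounded $K$, improving on $(1-1/e)^t$ is NP-hard.

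Finally, we examine conditional independence without the submodularity hypothesis. Satsangi et al. suggest relaxing this condition as future work, but we find that it is already insufficient for submodularity. For the entropy reward and any fixed horizon of at least two, it leaves an approximation threshold of exactly $K/N$. This is attained by rotating through the sensors, the weakest baseline in their experiments.

## 2 Related Work

For a single selection, the ratio $c_K$ and its tightness are due to Nemhauser et al. (1978). Feige (1998) proved that $1-1/e$ is optimal for maximum coverage. Krause and Guestrin (2005) obtained both the guarantee and the hardness for information gain under conditional independence. Our limits extend these one-step results to every horizon.

Williams et al. (2007) showed that myopic greedy selection obtains half of the information of the best *open-loop* schedule. The device of letting one reading reveal which later sensor is useful is familiar from the discussion of closed-loop control by Williams (2007). Our construction iterates that device while keeping all value functions submodular.

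The closest positive result is by David et al. (2016). For a recommendation MDP, they compare greedy value iteration, up to an additive error, with exact value iteration at discount $(1-1/e)\gamma$. The improvement of the exponent from $2t$ to $t$ follows from the same idea, and we do not regard it as our contribution. The blackout comparison is stronger, since it retains the value collected after a failed step. Blackouts themselves are a standard model in filtering (Sinopoli et al., 2004).

Inapproximability is known for general POMDPs (Lusena et al., 2001) and for design-time sensor selection in Kalman filtering (Ye et al., 2020). Failures of submodularity are known for Kalman error costs (Jawaid and Smith, 2015) and for sensor selection in factored MDPs (Bhargav et al., 2024). These results do not address instances whose value functions are promised to be submodular. We know of no earlier tight multi-step threshold under that promise, or under conditional independence with the entropy reward.

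## 3 Background

This section fixes the model, the assumptions and the facts we import. Theorem numbers for Satsangi et al. refer to their corrected version, arXiv:2009.09696. Logarithms are to base 2, and $[n]=\{1,\dots,n\}$.

### 3.1 Active perception POMDPs

The state follows a Markov chain on a finite set $S$, starts from the belief $b_0$, and is unaffected by the agent. At step $j\ge1$, the agent selects a set $a$ of at most $K$ sensors and the state moves to $s_j$. The readings $(z_{j,e})_{e\in[N]}$ are drawn from a finite distribution depending only on $s_j$, and the agent sees those with $e\in a$. Sensors are *deterministic* if the readings are functions of $s_j$. We write $b^{a,z}$ for the updated belief, and $b^\emptyset$ for the belief after a step without sensing.

A *policy* chooses an action from the belief and the number of remaining steps. Given a reward $\rho(b)\ge0$ and a discount $\gamma\in(0,1]$, let $V_0^\pi=\rho$ and
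$$Q_k^\pi(b,a)=\rho(b)+\gamma\,\mathbb E_z V_{k-1}^\pi(b^{a,z}),\qquad V_k^\pi(b)=Q_k^\pi(b,\pi_k(b)).$$
Here $Q_k^\pi(b,a)$ is defined for sets $a$ of any size. The optimal value is $V_k^*$. The *entropy reward* is $\rho(b)=\log|S|-H(b)$, that is, negative entropy shifted to have minimum zero.

### 3.2 Greedy value iteration

The greedy policy $G$ is defined recursively. With $k$ steps remaining, it starts from $a=\emptyset$ and, $K$ times, adds a sensor with the largest marginal gain in $Q_k^G(b,\cdot)$. Our results hold for every way of breaking ties. As in the theorems of Satsangi et al., $V^G$ involves no point-based approximation. The *greedy ratio* is $V_t^G(b_0)/V_t^*(b_0)$.

We distinguish three assumptions at horizon $t$.

- **(S)** $Q^G_{t-j}(b,\cdot)$ is monotone and submodular whenever $j<t$ and $b$ is reachable from $b_0$ in $j$ steps.
- **(S⁺)** $Q_k^\pi(b,\cdot)$ is monotone and submodular for all policies $\pi$, all beliefs $b$ and all $k\le t$.
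- **(CI)** For each $k\le t$, the readings $z_{j,e}$ with $j\le k$ are mutually independent given $s_k$.

Assumption (S⁺) is the hypothesis of their Theorem 4 and implies (S). In all our examples satisfying (CI), the readings up to step $k$ are functions of $s_k$. Hence the observations received under any policy are also independent given $s_k$, which is the hypothesis of their Theorem 5.

A *planner* is an algorithm that outputs the next action, given the observations so far and an instance described by explicit tables. It is deterministic unless stated otherwise. It *guarantees* $\beta$ if its value is always at least $\beta V_t^*(b_0)$.

### 3.3 Coverage systems

A *coverage system* consists of subsets $C_1,\dots,C_n$ of a finite set $U$, with $n\ge K$. Let $f(I)$ be the fraction of $U$ covered by the sets indexed by $I$, and let $f^*=\max_{|I|\le K}f(I)$.

**Fact 1** (Nemhauser et al., 1978). *If $\phi$ is monotone and submodular, the greedy set $a^G$ of size $K$ satisfies $\phi(a^G)\ge c_K\phi(a)+(1-c_K)\phi(\emptyset)$ whenever $|a|\le K$.*

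**Fact 2** (Feige, 1998; Manurangsi, 2020, Corollary 2). *Fix $\epsilon>0$. Given a coverage system with $f^*=1$, finding $K$ sets with coverage at least $1-1/e+\epsilon$ is NP-hard. Under randomized Gap-ETH, it cannot be done in time $T(K)L^{o(K)}$ for any function $T$, where $L$ is the input size.*

**Fact 3** (Feige, 1998). *For some $\eta>0$, the following is NP-hard for 3CNF formulas in which each variable occurs in exactly five clauses: distinguish satisfiable formulas from those in which every assignment violates at least a fraction $\eta$ of the clauses.*

We also use a tie-free version of the classical bad example for greedy coverage, which we call the *trap*. Fix $K\ge2$ and a rational $p\in(1/K,1)$. Take a finite uniform product space $U$ carrying a partition $O_1,\dots,O_K$ into equal parts and *decoys* $D_1,\dots,D_K$ of measure $p$. The partition and the decoys are mutually independent, and $f^*=1$.

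After $l<K$ decoys have been selected, another decoy adds $p(1-p)^l$, while any $O_i$ adds $(1-p)^l/K$. Greedy maximization therefore selects the decoys and covers
$$g=1-(1-p)^K,$$
which tends to $c_K$ as $p\downarrow1/K$. It still selects the decoys if the points carry positive weights whose ratios are all less than $pK$.

## 4 Greedy Planning and Blackouts

We begin with the guarantees that the later sections show to be optimal.

### 4.1 Bounds given submodularity

Suppose each step independently delivers the selected readings with probability $c$, and otherwise delivers nothing. The optimal value then satisfies $V_0^{[c]}=\rho$ and
$$V_k^{[c]}(b)=\rho(b)+\gamma\max_{|a|\le K}\Big[c\,\mathbb E_zV_{k-1}^{[c]}(b^{a,z})+(1-c)V_{k-1}^{[c]}(b^\emptyset)\Big].$$

**Theorem 1.** *Under (S), $\;V_t^G(b_0)\ge V_t^{[c_K]}(b_0)\ge c_K^t\,V_t^*(b_0)$.*

*Proof.* Let $b$ be reachable with $k$ steps remaining. By Fact 1, for every feasible $a$,
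$$V_k^G(b)\ge c_KQ_k^G(b,a)+(1-c_K)Q_k^G(b,\emptyset).$$
The first inequality follows by induction on $k$. For the second, drop the non-negative blackout term from the recursion. Inductively,
$$V_k^{[c]}(b)\ge\rho(b)+\gamma c^k\max_a\mathbb E_zV_{k-1}^*(b^{a,z})\ge c^kV_k^*(b).\qquad\square$$

The comparison with blackouts is tight whatever process is being tracked.

**Proposition 1.** *Regard any finite hidden Markov model with a convex reward $\rho\ge0$ as a one-sensor problem, with blackout values $W_t^{[c]}$. For every trap, there is an instance with $2K$ sensors satisfying (S) such that $V_t^{[c]}=W_t^{[c]}$ for all $c$, and $V_t^G=W_t^{[g]}$.*

*Proof.* See Appendix.

If a single blackout destroys all value, the second inequality is tight too. This happens with the prediction rewards of POMDP-IR (Spaan et al., 2015).

**Proposition 2.** *For every trap and every $t\ge1$, there is a POMDP-IR with $2K$ sensors and two prediction actions that has $\rho\ge0$, satisfies (S⁺), and has greedy ratio $g^t$.*

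*Proof.* See Appendix.

### 4.2 Bounds given conditional independence

Let $V_t^{\rm OL}$ be the best value of an open-loop schedule. The *rotate policy* picks a uniformly random starting sensor and then takes the next $K$ sensors in cyclic order at each step.

**Theorem 2.** *Assume the entropy reward and (CI). The rotate policy has expected value at least $(K/N)V_t^*(b_0)$. If (S) also holds, then*
$$V_t^G(b_0)\ge c_KV_t^{\rm OL}(b_0)\ge c_K\frac KN\,V_t^*(b_0).$$

*Proof.* See Appendix.

Thus, in this setting, an exponentially bad example needs exponentially many sensors and an optimal policy that depends heavily on feedback. The next section constructs one.

## 5 Limits Given Submodular Value Functions

### 5.1 The relay

The *relay* is built from a coverage system, an integer $q\ge2$, and lengths $h_j,w_j\ge0$ for $j\in[t]$.

- **States.** A state consists of a clock $\tau\in\{0,\dots,t+1\}$ and $t$ registers. Register $j$ holds a point $u_j\in U$, a string $m_j\in\{0,1\}^{h_j}$, a *key* $x_j\in[q]$ and a string $y_j\in\{0,1\}^{w_j}$. We put $x_0=1$. Under $b_0$, the clock is $0$ and the registers are uniform.
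- **Transitions.** The clock moves to $\min(\tau+1,t+1)$. If its new value is $j\le t$, register $j$ is redrawn uniformly. Nothing else changes.
- **Sensors.** There is a sensor $(v,i)$ for each $v\in[q]$ and $i\in[n]$. At clock $j\in[t]$, every sensor reports the *header* $(j,x_{j-1},u_j,m_j)$. Sensor $(v,i)$ also reports the *payload* $(x_j,y_j)$ if $v=x_{j-1}$ and $u_j\in C_i$. At other clock values, the header is the clock alone and there is no payload.

A step is a *hit* if the agent sees the payload, and a *miss* otherwise. A hit tells the agent which sensors to use next, while after a miss it must guess the key. The sensors are deterministic. Starting from $b_0$, all readings up to step $k\le t$ are functions of $s_k$, so (CI) holds.

The difficulty is (S⁺). An arbitrary policy may stop sensing precisely when it has been told more, and this must not make extra information harmful. We therefore make each header and payload worth more than everything the agent can expect to learn after missing it. This is compatible with a dominant final payload, because recovery from a miss is rare. For an integer $\lambda\ge1$, the *standard parameters* are
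$$q=4\lambda tK(t+1)^t,\qquad \Lambda=t\log(q|U|),\qquad h=\lceil2t\Lambda\rceil,$$
$$h_j=h(t+1)^{t-j},\qquad P=\sum_{j=1}^th_j,\qquad w_j=h_j\ \ (j<t),\qquad w_t=M=\lambda P.$$

### 5.2 The exact ratio and its optimality

**Theorem 3.** *For all $K\ge2$, $t\ge1$, $\gamma\in(0,1]$ and $\epsilon>0$, there is an instance with the entropy reward and deterministic sensors that satisfies (S⁺) and (CI), and for which*
$$V_t^G(b_0)\le(c_K^t+\epsilon)\,V_t^*(b_0).$$

*Proof.* See Appendix.

With Theorem 1, this shows that the infimum of the greedy ratio is exactly $c_K^t$. For $K=1$, greedy maximization is exact and $c_1=1$. The loss is not particular to greedy maximization.

**Theorem 4.** *Fix $t\ge1$, $\gamma\in(0,1]$ and $\epsilon>0$. Consider instances with the entropy reward and deterministic sensors that satisfy (S⁺) and (CI), with $K$ part of the input. Unless P = NP, no polynomial-time planner guarantees $(1-1/e)^t+\epsilon$ on them. Under randomized Gap-ETH, neither does any planner with running time $T(K)L^{o(K)}$.*

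*Proof.* See Appendix.

With deterministic sensors, an action has at most $|S|$ outcomes. The greedy recursion can thus be evaluated with $(NK|S|)^{O(t)}$ arithmetic operations and logarithms. For fixed $t$ this is polynomial, and by Theorem 1 it attains the threshold $(1-1/e)^t$.

### 5.3 Dependence on the number of sensors

Theorems 1 and 2 give two different guarantees. Under (S) and (CI), the better of the two is always within a constant factor of the truth.

**Theorem 5.** *Fix $N\ge K\ge2$, $t\ge1$ and $\gamma\in(0,1]$. Let $R$ be the infimum of the greedy ratio over instances with $N$ sensors and the entropy reward that satisfy (S) and (CI). Then*
$$\max\{c_K^t,\;c_KK/N\}\le R\le c_K^t+12K/N .$$

*Proof.* See Appendix.

So far, submodularity has been assumed. Next, we ask what remains without it.

## 6 Limits Given Only Conditional Independence

### 6.1 Failure of submodularity

**Proposition 3.** *There is an instance with a static state, five deterministic sensors, $K=2$ and the entropy reward for which $Q_2^*(b_0,\cdot)$ is not submodular.*

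*Proof.* Let $(x_1,x_2,y)$ be uniform on $\mathbb Z_3^2\times\{0,1\}^M$. Sensors $e_1$ and $e_2$ report $x_1$ and $x_2$. For each $v\in\mathbb Z_3$, another sensor reports $y$ if $x_1+x_2=v$, and a blank otherwise.

After the first action $\{e_1,e_2\}$, the second action finds $y$ with certainty. After any proper subset of it, the best probability is $2/3$. Each corresponding action value is $\gamma^2M$ times this probability, plus $O(1)$. For large $M$, submodularity would require $\frac23+\frac23\ge1+\frac23$. $\square$

This instance satisfies (CI), so it contradicts Theorem 5 of Satsangi et al. Their Lemma 4 identifies the observations that follow a union of two actions with the union of the observations that follow each. That identification can fail when later actions depend on earlier readings. Their Theorem 4 is unaffected.

Their Theorem 6 additionally assumes that $V_t^\pi$ is convex for all $t$ and $\pi$, and we do not contradict it. Read literally, however, that assumption excludes informative sensors. Convex functions are continuous at interior beliefs, so changing $\pi$ at one such belief cannot change $V_1^\pi$. Hence $Q_1(b,a)=Q_1(b,\emptyset)$ there for every feasible $a$.

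Without (S), looking ahead can even be harmful. The *myopic greedy policy* greedily maximizes the expected next reward.

**Proposition 4.** *For all $K\ge2$ and $\gamma\in(0,1]$, there is an instance with $t=2$, $N=2K$, the entropy reward and (CI), on which $V_2^G(b_0)$ is at most $11/K$ times the value of the myopic greedy policy.*

*Proof.* See Appendix.

### 6.2 Optimality of the rotate policy

At horizon one, (CI) gives the guarantee $1-1/e$ for the entropy reward. From horizon two onward, efficient planning gives no worst-case advantage over ignoring the observations.

**Theorem 6.** *Fix $t\ge2$, $\gamma\in(0,1]$, a rational $r\in(0,1)$ and $\epsilon>0$. Consider instances with the entropy reward, deterministic sensors, (CI) and $K/N=r$. Unless P = NP, no polynomial-time planner guarantees $r+\epsilon$ on them. Unless NP ⊆ BPP, no randomized polynomial-time planner does so in expectation.*

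*Proof.* See Appendix.

By Theorem 2, the rotate policy attains $r$, so this threshold is exact.

## 7 Discussion & Conclusions

We determined what two assumptions on active perception can guarantee. Submodular value functions give greedy planning the ratio $c_K^t$. Even with the entropy reward and conditional independence, this ratio is exact, and its limit $(1-1/e)^t$ is NP-hard to improve. With the entropy reward, conditional independence alone gives the threshold $K/N$ at every fixed horizon of at least two.

These are worst-case statements. The relay is artificial, and although its size is polynomial for fixed $t$ and $\epsilon$, it grows very quickly with $t$. Our results are consistent with the good performance of greedy planning on camera networks. They show that an explanation of this performance needs a further property of the task, and Theorem 1 suggests one. If an optimal tracker can tolerate losing each frame with probability $1/e$, then under (S) greedy backups lose little. Establishing this tolerance for realistic motion models is a natural next step.

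## 8 Appendix

### 8.1 Results from Section 4

**Proof of Proposition 1.** Append to the state a point $u$ of the trap, redrawn uniformly at every step. Each of the $2K$ sets is a sensor. It reports the observation of the hidden Markov model if it contains $u$, and a blank otherwise. All sensors share this one observation. The reward is $\rho$ applied to the marginal of the original state.

An action $a$ thus updates the marginal by an observation with probability $f(a)$, and by a blackout otherwise. A convex reward has convex optimal value functions (Araya-López et al., 2010). By Jensen's inequality, the expected gain $\Delta_c(b)$ in $W_{k-1}^{[c]}$ from receiving the observation is therefore non-negative.

Assume both claims for $k-1$. The blackout recursion maximizes a constant plus $\gamma cf(a)\Delta_c(b)$. Since $f^*=1$, it yields $W_k^{[c]}$. Also,
$$Q_k^G(b,a)=Q_k^G(b,\emptyset)+\gamma f(a)\Delta_g(b).$$
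This is monotone and submodular. Greedy maximization gains $\gamma g\Delta_g(b)$, which yields $W_k^{[g]}$. $\square$

**Proof of Proposition 2.** The state is $(\tau,x,\xi,u)$, with $\tau=x=0$ initially. At each step, $\tau$ becomes $\min(\tau+1,t)$, the bit $\xi$ and the trap point $u$ are redrawn uniformly, and $x$ becomes $x\oplus\xi$. Each set of the trap is a sensor that reports $u$, and also $\xi$ if it contains $u$. The two prediction actions guess $x$. They pay $+1$ if right and $-1$ if wrong when $\tau=t$, and zero otherwise. Thus
$$\rho(b)=|b(\tau=t,x=0)-b(\tau=t,x=1)|.$$

Flipping an unseen $\xi$ flips $x$ from then on, and changes neither the clock nor any observation. Hence all rewards vanish once some $\xi$ is missed. For every $\pi$ and $b$, it follows that
$$Q_k^\pi(b,a)=\rho(b)+\frac\gamma{|U|}\sum_{u\text{ covered by }a}X_u,$$
where $X_u\ge0$ is the expected continuation value after seeing $u$ and $\xi$. This proves (S⁺). By backward induction, after $j$ steps without a miss the greedy value is $(\gamma g)^{t-j}$ and the optimal value is $\gamma^{t-j}$. $\square$

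**Proof of Theorem 2.** For $\sigma\subseteq[t]\times[N]$, let $z_{\sigma,k}$ be the readings indexed by $\sigma$ up to step $k$, and put
$$F(\sigma)=\sum_{k=0}^t\gamma^k\big(\log|S|-H(s_k\mid z_{\sigma,k})\big).$$
This is non-negative and monotone, and $V_t^*(b_0)\le F([t]\times[N])$. By (CI),
$$-H(s_k\mid z_{\sigma,k})=-H(s_k)+H(z_{\sigma,k})-\sum_{(j,e)\in\sigma,\ j\le k}H(z_{j,e}\mid s_k).$$
Joint entropy is submodular, so $F$ is too, as in Krause and Guestrin (2005).

Let $\sigma'$ be a random subset of $\sigma=\{e_1,\dots,e_l\}$ that contains each element with probability $c$, with arbitrary correlations. Submodularity gives
$$F(\sigma')\ge F(\emptyset)+\sum_i\mathbf 1[e_i\in\sigma']\big(F(\{e_1,\dots,e_i\})-F(\{e_1,\dots,e_{i-1}\})\big),$$
so $\mathbb EF(\sigma')\ge cF(\sigma)$.

The rotate policy uses each pair in $[t]\times[N]$ with probability $K/N$. This proves the first claim and also $V_t^{\rm OL}\ge(K/N)V_t^*$. Following an optimal open-loop schedule under blackouts delivers each of its readings with probability $c_K$. Hence $V_t^{[c_K]}\ge c_KV_t^{\rm OL}$, and Theorem 1 finishes the proof. $\square$

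### 8.2 Results from Section 5

A *rule* is a deterministic map from observation histories to feasible actions. A policy run from a given belief is a rule, and so is a planner. Let $V_k^\emptyset$ be the value of never sensing. Under the entropy reward, a rule run for $k$ steps from $b$, with observations $z_{1:l}$, has value
$$\sum_{l=0}^k\gamma^l\big(\log|S|-H(s_l\mid z_{1:l})\big)=V_k^\emptyset(b)+\sum_{l=1}^k\gamma^lI(s_l;z_{1:l})\ \ge\ V_k^\emptyset(b).\tag{1}$$
If $\phi$ is a function of the current state and $b|\phi$ is the belief conditioned on it, then
$$\mathbb EV_k^\emptyset(b|\phi)=V_k^\emptyset(b)+\sum_{l=0}^k\gamma^lI(s_l;\phi)\ \ge\ V_k^\emptyset(b)+H(\phi).\tag{2}$$

**Lemma 1.** *Run any rule in the relay from a belief with a known clock, and let $1\le j<t$.*

1. *If the run starts at clock $j$ with $x_j$ uniform, its first step hits with probability at most $K/q$.*
2. *If it starts earlier, the probability of a miss at clock $j$ followed by a hit at clock $j+1$ is at most $K/q$.*

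*Proof.* A hit at clock $j+1$ requires $x_j$ to be one of the at most $K$ keys named by the action. This gives the first claim. For the second, the earlier history and the header at clock $j$ determine whether that step misses and, if it does, the next action. These data are independent of the freshly drawn $x_j$. $\square$

**Lemma 2.** *Use the standard parameters. If $b$ has clock $j\in[t]$ and $x_j$ is uniform under $b$, then for $k\le t$ every rule has $k$-step value at most $V_k^\emptyset(b)+h_j$.*

*Proof.* Let $\Theta$ consist of $x_j$ and the newly drawn $(u_i,m_i,x_i)$ for $i>j$. Then $H(\Theta)\le\Lambda+\sum_{i>j}h_i$. Until the first hit, the agent sees only headers. So $\Theta$ determines whether any hit occurs, and determines all observations if none does.

The first hit is either the first step or follows a miss. By Lemma 1, a hit therefore occurs with probability at most $tK/q$. In that case the observations are determined by $\Theta$ and at most $\sum_iw_i\le2\lambda P$ further bits. By (1), the value exceeds $V_k^\emptyset(b)$ by at most
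$$tH(z_{1:k})\le t\Lambda+t\sum_{i>j}h_i+\frac{2\lambda Pt^2K}{q}.$$
The first term is at most $h/2$. So is the last, since $P\le h(t+1)^t/t$. The middle term equals $h_j-h$. $\square$

**Lemma 3.** *With the standard parameters, the relay satisfies (S⁺).*

*Proof.* Fix $\pi$, $b$ and $k\le t$. Let $b'=b^\emptyset$ be the law of the next state, and let $\theta$ be its header. Whether a sensor reports the payload depends only on $\theta$. Let $E(a)$ be the set of headers on which $a$ hits, so that $E(a)=\bigcup_{e\in a}E(\{e\})$.

After a non-empty action, the posterior is $b'|\theta$ on a miss. On a hit, it is $b'|\theta$ further conditioned on the payload. It has no other dependence on the action. Let $Y_\theta$ and $X_\theta$ be the expected values of $V_{k-1}^\pi$ in these two cases, and put $\kappa=\mathbb EY_\theta-V_{k-1}^\pi(b')$. Then
$$Q_k^\pi(b,a)=Q_k^\pi(b,\emptyset)+\gamma\kappa\,\mathbf 1[a\ne\emptyset]+\gamma\sum_{\theta\in E(a)}\Pr(\theta)(X_\theta-Y_\theta).\tag{3}$$
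If $X_\theta\ge Y_\theta$ and $\kappa\ge0$, this is a constant plus a weighted coverage function, and the lemma follows.

Suppose $\theta$ has clock $j\le t$. The payload was just redrawn, so it is uniform under $b'|\theta$. By (1), (2) and Lemma 2,
$$X_\theta\ge V_{k-1}^\emptyset(b'|\theta)+w_j\ge V_{k-1}^\emptyset(b'|\theta)+h_j\ge Y_\theta .$$

For $\kappa$, let $\tau$ be the clock under $b'$, which may be uncertain, and put $h_{t+1}=0$. Conditioning every entropy in (1) on $\tau$ can only increase the value. Given $\tau$, the policy still acts as a rule. Lemma 2 applies when $\tau\le t$, and the readings are constant when $\tau=t+1$. Hence
$$V_{k-1}^\pi(b')\le\mathbb E\big[V_{k-1}^\emptyset(b'|\tau)+h_\tau\big].$$
The header contains $\tau$ and $h_\tau$ fresh uniform bits. By (2) and then (1), the right side is at most $\mathbb EV_{k-1}^\emptyset(b'|\theta)\le\mathbb EY_\theta$. Thus $\kappa\ge0$. $\square$

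**Lemma 4.** *Use the standard parameters and put $\delta=4(t+1)/(\gamma^t\lambda)$. Then $tK/q\le\delta$. If $b$ is reached from $b_0$ in $j\le t$ steps, the remaining value $V$ of any rule satisfies*
$$0\le\frac{V}{\gamma^{t-j}M}-\Pr(\text{hit at clock }t)\le\delta .$$

*Proof.* The first claim is immediate. Since $\log(t+2)\le\Lambda\le P$, we have $\log|S|\le M+4P$. The string $y_t$ is known after a hit at clock $t$, and is uniform in every other belief along the run. The reward lies in $[M,M+4P]$ in the former case and in $[0,4P]$ in the latter. Sum the at most $t+1$ rewards. $\square$

If $f^*=1$, the agent can always combine the latest key with a full cover and hit at every step. Therefore
$$V_t^*(b_0)\ge\gamma^tM.\tag{4}$$

**Proof of Theorem 3.** Build the standard relay on the trap. It satisfies (CI), and (S⁺) by Lemma 3. Choose $p$ with $g^t\le c_K^t+\epsilon/2$. Then choose $\lambda$ so large that $2\delta<\min(\epsilon/2,g^t)$ and
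$$\frac{g^t+2\delta}{g^t-2\delta}<pK .$$

We show by downward induction on $j$ that, after $j-1$ consecutive hits, $G$ selects the $K$ decoys with key $x_{j-1}$. Assume this for all later steps. By Lemma 1, the probability of a hit at clock $t$ lies in $[g^{t-j},g^{t-j}+\delta]$ after a hit at clock $j$, and in $[0,\delta]$ after a miss. Lemma 4 then gives, for each possible header,
$$g^{t-j}-2\delta\le\frac{X_\theta-Y_\theta}{\gamma^{t-j}M}\le g^{t-j}+2\delta .$$

In (3), the term containing $\kappa$ is the same for all non-empty sets, and sensors with the wrong key cover nothing. The other sensors form the trap, with positive point weights whose ratios are less than $pK$. So $G$ selects the decoys, which completes the induction.

Lemmas 1 and 4 now give $V_t^G(b_0)\le\gamma^tM(g^t+2\delta)$. Comparing with (4) proves the theorem. $\square$

**Proof of Theorem 4.** Fix $\lambda$ with $\delta\le\epsilon/4$. Given a coverage system with $f^*=1$, build the standard relay. Since $t$ and $\lambda$ are constants, $q=O(K)$ and $\log|S|=O(\log(K|U|))$. The instance thus has polynomial size and the same $K$. It satisfies (S⁺) and (CI).

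A run is determined by the final register contents, so we can simulate the planner on all of the at most $|S|$ runs. Each action it takes names at most $K$ sets. Let $\hat f$ be the largest coverage among these actions.

Each $u_j$ is fresh, so every step hits with conditional probability at most $\hat f$. By Lemmas 1 and 4, the planner's value is at most $\gamma^tM(\hat f^{\,t}+2\delta)$. If it guarantees $(1-1/e)^t+\epsilon$, then (4) implies
$$\hat f^{\,t}\ge(1-1/e)^t+\epsilon/2 .$$
We have found $K$ sets whose coverage exceeds $1-1/e$ by a constant, using polynomially many calls to the planner. Both claims follow from Fact 2. $\square$

**Proof of Theorem 5.** The lower bound follows from Theorems 1 and 2. The upper bound is trivial for $N<4K$. Otherwise, build the relay on the trap with $q=\lfloor N/(2K)\rfloor\ge N/(3K)$. Take all $h_j=0$, $w_j=0$ for $j<t$, and $w_t=M$. Add sensors that report only the header until there are $N$. Assumption (CI) and identity (3) still hold.

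Consider the beliefs reached from $b_0$ in $j$ steps, using sets of any size. In each of them, every coordinate is either known, or uniform and independent of the others. Let $B(b)$ be the remaining value if each later step shows just the header. We claim that
$$V_{t-j}^G(b)=B(b)+\begin{cases}\alpha_j&\text{if }x_j\text{ is known},\\ \beta_j&\text{otherwise,}\end{cases}$$
for constants $\alpha_j\ge\beta_j$. This holds for $j=t$ with $\alpha_t=\beta_t=0$.

Assume the claim for $j$, and let $b$ have clock $j-1$. Knowing payload $j$ increases $B$ by exactly $\log q+w_j$, because either $j=t$ or the next header reveals the whole payload. Thus, in (3),
$$X_\theta-Y_\theta=\Delta_j:=\log q+w_j+\alpha_j-\beta_j>0,\qquad\kappa=\mathbb EB(b'|\theta)-B(b')\ge0 .$$
So $Q^G$ is monotone and submodular at $b$, and $G$ greedily maximizes the probability of a hit.

If $x_{j-1}$ is known, that probability is $g$. Otherwise, $G$ selects only decoys and spreads them as evenly as possible over the keys. The resulting probability $g'$ does not depend on tie-breaking, and $g'\le\min(g,Kp/q)$. The claim follows with
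$$\alpha_{j-1}=\gamma(\beta_j+g\Delta_j),\qquad\beta_{j-1}=\gamma(\beta_j+g'\Delta_j).$$
This also proves (S).

The probability $\chi_j$ that $G$ hits at clock $j$ satisfies $\chi_j\le g\chi_{j-1}+Kp/q$, with $\chi_0=1$. Hence
$$\chi_t\le g^t+\frac{Kp}{q(1-g)} .$$
As $M\to\infty$, the quantity $\log|S|-M$ stays fixed. The argument of Lemma 4 gives $V_t^G(b_0)=\gamma^tM\chi_t+O(1)$, and (4) still holds. Letting $p\downarrow1/K$ and using $1-c_K\ge1/4$ yields $R\le c_K^t+4/q\le c_K^t+12K/N$. $\square$

### 8.3 Results from Section 6

**Proof of Proposition 4.** Take the trap and a large integer $M$. Put $w=\lfloor\gamma M/10\rfloor$ and $\ell=\lfloor(p-1/K)M\rfloor+1$. The state has a clock that counts from $0$ to $2$ and stops. Its other coordinates are static, uniform and independent: a point $u\in U$, an $M$-bit string $y$, $w$-bit strings $m_1,\dots,m_K$, and $\ell$-bit strings $d_1,\dots,d_K$.

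At clock 1, sensor $i\le K$ reports $m_i$ and all of $d_1,\dots,d_K$. The other $K$ sensors are blank. At clock 2, the sensors correspond to the sets of the trap. Each reports $u$, and also $y$ if its set contains $u$. Sensor $O_i$ additionally reports $d_i$. All past readings are functions of the current state, so (CI) holds.

If the $d_i$ are unknown at the second step, $G$ selects $O_1,\dots,O_K$, because $M/K+\ell>pM$. If they are known, it selects the decoys. Consequently, adding one informative sensor to a set of blank sensors at the first step has marginal gain
$$(\gamma+\gamma^2)w+\gamma K\ell-\gamma^2(1-g)M .$$
The first term is at most $\gamma^2M/5$, and $1-c_K\ge1/4$. The gain is therefore negative for $p$ close to $1/K$ and $M$ large.

Thus $G$ selects the $K$ blank sensors and earns $\gamma^2(M+K\ell)+O(1)$. The myopic greedy policy selects the $K$ informative sensors and earns at least $\gamma Kw$. The quotient of these two expressions tends to $10/K$ as $M\to\infty$ and then $p\downarrow1/K$. $\square$

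**Proof of Theorem 6.** Write $r=\mu/\nu$ with integers $1\le\mu<\nu$. Take a formula as in Fact 3, with $n$ variables and $5n/3$ clauses.

*A coverage system with $K/N=r$.* Let $U$ contain one point per variable, one per clause, and $(\mu-1)n$ extra points. For each literal, form the set consisting of its variable and the clauses containing the literal. Add a singleton for each extra point, and pad with empty sets to obtain $N=\nu n$ sets. Put $K=\mu n$. If the formula is satisfiable, then $f^*=1$.

Conversely, suppose at most $K$ sets leave $n_1$ non-clause points and $n_2$ clause points uncovered. There are exactly $K$ non-clause points, and each set contains at most one. So at most $n_1$ variables have both literals selected. An assignment that satisfies the selected literals of all other variables violates at most $n_2+5n_1$ clauses. In the negative case of Fact 3, it follows that $n_1+n_2\ge\eta n/3$. Hence $f^*\le1-\eta'$, where $\eta'=\eta/(3\mu+5)$.

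*The POMDP.* Fix integers $J$ and $\lambda$ with $(1-\eta')^J\le\epsilon/4$ and $(t+1)/(\gamma^t\lambda)\le\epsilon/4$. The state has a clock that counts from $0$ to $t$ and stops. It also has static, uniform, independent coordinates
$$u_1,\dots,u_J\in U,\qquad x_1,\dots,x_J\in\mathbb Z_N,\qquad y\in\{0,1\}^M,$$
where $M=\lambda\lceil\log((t+1)(N|U|)^J)\rceil$. The number of states is polynomial in $n$.

Index the sets and the sensors by $\mathbb Z_N$. At clock $t-1$, sensor $i$ reports $u_1,\dots,u_J$ and every $x_l$ with $u_l\in C_i$. At clock $t$, sensor $x_1+\dots+x_J$ reports $y$. All other readings are blank. Again (CI) holds. Since $\log|S|-M\le M/\lambda$, the argument of Lemma 4 shows that the value $V$ of any rule satisfies
$$0\le\frac V{\gamma^tM}-\Pr(y\text{ is seen})\le\frac\epsilon4 .$$

*The gap.* If the formula is satisfiable, the agent can learn every $x_l$ and then see $y$ with certainty. A planner guaranteeing $r+\epsilon$ must then see $y$ with probability at least $r+3\epsilon/4$.

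In the negative case, the action at step $t-1$ is independent of $u_1,\dots,u_J$, so it reveals all the $x_l$ with probability at most $\epsilon/4$. If some $x_l$ is unseen, their sum is uniform given the observations, and the last action finds $y$ with probability at most $K/N$. Every planner therefore sees $y$ with probability at most $r+\epsilon/4$.

For a deterministic planner, we compute this probability by enumerating the states. For a randomized planner, we estimate it by simulation. Either way, we distinguish the two cases of Fact 3. $\square$
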